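# THE QUADRATIC SMOOTHING CRITERIA ON A BOUNDED DOMAIN WHICH ARE LIMITS OF STATIONARY GAUSSIAN PRIORS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $\Omega$ be a bounded connected open subset of $\mathbb R^d$, each boundary point of which is the vertex of a truncated open circular cone contained in $\Omega$. Every bounded Lipschitz domain qualifies. Let $\mathscr L$ be the real space $L^2(\Omega)$, and let

$$L=\sum_{|\alpha|\le m}a_\alpha D^\alpha,\qquad P(\lambda)=\sum_{|\alpha|\le m}a_\alpha(i\lambda)^\alpha \tag{1.1}$$

be an operator with real constant coefficients and its symbol. We call $L$ *regular* if it is elliptic of order $m>d/2$ and $P$ has no real zeros.

DEFINITION. A *closed form* is a lower semicontinuous function $J:\mathscr L\to[0,\infty]$ which is a quadratic form on a linear subspace, not necessarily dense, and is infinite elsewhere.

Examples are the thin-plate energy, $\|Ax\|^2$ for any closed differential operator $A$ with variable coefficients and boundary conditions, and the squared reproducing kernel norm of any Gaussian measure on $\mathscr L$.

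Let $y\in\mathscr L$ be given, and let $B$ be a bounded positive self-adjoint operator with bounded inverse. We compare two problems.

(i) *Smoothing by a general criterion.* To minimize over $x\in\mathscr L$

$$\langle B^{-1}(x-y),x-y\rangle+J(x). \tag{1.2}$$

(ii) *Smoothing by a regular operator.* To minimize over $x\in H^m(\mathbb R^d)$

$$\langle B^{-1}(x|_\Omega-y),x|_\Omega-y\rangle+\int_{\mathbb R^d}(Lx)^2\,dt. \tag{1.3}$$

For finitely many observations on the line, Kimeldorf and Wahba [7] showed that (ii) is solved by the Bayes estimate under a stationary Gaussian prior. They were led to stationarity by the shift invariance of the criterion. They also observed that polynomial splines, which their theorem excludes, are limits of such estimates. This raises the question of which methods of smoothing can be reached in the same way. We call $J$ *attainable* if there are regular operators $L_n$ such that, for every $y$ and every $B$, the solutions of (ii) converge in $\mathscr L$ to the solution of (i). Allowing all stationary Gaussian priors with continuous covariance gives the same class (Section 2).

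Earlier work on such limits concerns particular families of priors. When the length scale of a fixed kernel tends to infinity one obtains polynomial fits and polyharmonic splines [1], [5], [12], whose criteria are again shift invariant. Bayesian interpretations of other criteria use improper or nonstationary priors [13], [14]. Nonstationary fields have been reduced to stationary ones by deforming the domain [11] or raising its dimension [10].

Here we determine all attainable criteria. *If $d\ge2$ and $\Omega$ is not centrally symmetric, every closed form is attainable. If $d\ge2$ and $\Omega$ is centrally symmetric, the attainable forms are exactly those which share that symmetry* (Theorem 3.1). Thus on an asymmetric domain the Bayes estimate under an arbitrary nonstationary centred Gaussian prior is a limit of Bayes estimates under stationary priors, with no change of the domain. On an interval the answer is entirely different (Theorem 3.2), and in particular no nonstationary continuous covariance can be reached.

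The approximating priors depend on $\Omega$, and the convergence holds for each $y$ but not uniformly in $y$. Section 4 shows that uniformity is in general impossible. In form, Theorem 3.1 resembles the closure theorem of Camar-Eddine and Seppecher [4] for elastic energies, where, however, the coefficients are allowed to vary. Our construction imitates low frequencies by high ones on a bounded set, an effect known as superoscillation [2].

**2. The stochastic model.** For $g\in L^2(\Omega)$ put $\hat g(\lambda)=\int_\Omega e^{i\lambda\cdot t}g(t)\,dt$. Let $\{x(t)\}$ be a real stationary Gaussian field with mean zero and finite spectral measure $F$. The variance of $\langle x,g\rangle$ is

$$Q_F(g)=\int|\hat g|^2\,dF=\langle Kg,g\rangle,\qquad g\in\mathscr L, \tag{2.1}$$

where $K$ is the covariance operator on $\mathscr L$. Suppose that $x$ is observed on $\Omega$ with independent generalized Gaussian noise of covariance $B$. Then the Bayes estimate is given by the operator $T=K(K+B)^{-1}$, and the posterior covariance is $TB$.

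For any closed form $Q$ define $T_B(Q)y=y-Bg$, where $g$ minimizes $Q(g)+\langle Bg,g\rangle-2\langle g,y\rangle$. For (2.1) this is the operator $T$. Closed forms are paired one-to-one by conjugation,

$$Q(g)=\sup_x\,[\,2\langle g,x\rangle-J(x)\,]. \tag{2.2}$$

Since $2x\in\partial Q(g)$ if and only if $2g\in\partial J(x)$, the solution of (i) is $T_B(Q)y$. By Plancherel's theorem, (ii) is the case $Q=Q_F$ with $dF=(2\pi)^{-d}|P|^{-2}d\lambda$. This is the correspondence of [7].

We shall use three known results.

LEMMA 2.1 (Mosco [9], Theorem 2.4.1). *For closed forms $Q_n$ and $Q$, the operators $T_B(Q_n)$ converge strongly to $T_B(Q)$ for one $B$, and then for all $B$, if and only if*

(M1) *$\liminf Q_n(g_n)\ge Q(g)$ whenever $g_n\to g$ weakly, and*

(M2) *every $g$ is the strong limit of some $g_n$ with $\limsup Q_n(g_n)\le Q(g)$.*

(The usual statement in terms of resolvents is applied with the inner product $\langle B\cdot,\cdot\rangle$.) We then write $Q_n\to Q$. This convergence is metrizable.

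LEMMA 2.2 (Lindelöf, Paley–Wiener, Titchmarsh; see [6], [8]). *An entire quotient of entire functions of exponential type has exponential type. An entire function of type at most $l$ which is square integrable on $\mathbb R$ is the transform of a function in $L^2(-l,l)$. For nonzero distributions of compact support, the convex hull of the support of a convolution is the sum of the convex hulls of the supports.*

For entire $f$ write $f^*(\lambda)=\overline{f(\bar\lambda)}$.

LEMMA 2.3 (de Branges [3], Theorems 19, 22, 23). *Let $\mathscr H\ne\{0\}$ be a Hilbert space of entire functions of one variable with continuous evaluations. Suppose that for $f\in\mathscr H$ the function $f^*$, and the function $f(\lambda)(\lambda-\bar w)/(\lambda-w)$ for each nonreal zero $w$ of $f$, lie in $\mathscr H$ and have the norm of $f$. Then there are linearly independent entire functions $A_1,A_2$, real on $\mathbb R$, such that the norm and reproducing kernel are given by*

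$$\|f\|^2=\int_{\mathbb R}\frac{|f|^2\,d\lambda}{A_1^2+A_2^2},\qquad k(w,\lambda)=\frac{A_2(\lambda)A_1(\bar w)-A_1(\lambda)A_2(\bar w)}{\pi(\lambda-\bar w)}. \tag{2.3}$$

*Any nonzero real combination $C$ of $A_1,A_2$ has only real zeros. Those of the functions $C(\lambda)$ and $C(\lambda)/(\lambda-t)$, $t$ real, which lie in $\mathscr H$ span a dense subspace.*

Let $\mathscr S$ be the closure of the set of forms (2.1). By Lemma 2.1, an increasing sequence of closed forms converges to its pointwise limit. Also $|\hat g|$ is even for real $g$, so symmetrizing $F$ does not change $Q_F$. Hence

$$Q_F\in\mathscr S\quad\text{for every $\sigma$-finite measure $F$ on }\mathbb R^d. \tag{2.4}$$

Regular operators already give a dense subset of $\mathscr S$. Indeed, every finite symmetric measure is a weak limit of measures with density $\varphi^{-4}$ on a ball $|\lambda|\le\rho$ and zero outside, where $\varphi$ is an even polynomial positive on the ball. For large $n$ the even polynomial $P_n=\varphi^2+(|\lambda|/\rho)^{2n}$ is the symbol of a regular operator, and $P_n^{-2}$ tends to that density in $L^1$ by dominated convergence. Weak convergence of spectral measures gives norm convergence of the operators $K$. Thus *$J$ is attainable if and only if its conjugate $Q$ lies in $\mathscr S$.*

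**3. The theorems.** For $\theta\ne0$, let $I_\theta$ be the closure of the interval $\{\theta\cdot t:t\in\Omega\}$, and let $c(\theta)$ be its midpoint. Put $c(0)=0$. Then $c$ is continuous and $c(s\theta)=sc(\theta)$ for real $s$. We write $e$ for the first coordinate vector and, when $d\ge2$, $e'$ for the second.

Let $\mathscr D$ be the space of complex $C^\infty$ functions on $\mathbb R^d$ which vanish with all their derivatives off $\Omega$. Let $\mathscr D_\theta$ be the space of complex $C^\infty$ functions on $\mathbb R$ supported in $I_\theta$. Both carry the topology of uniform convergence of each derivative. Translating a transform, or multiplying it by a polynomial, preserves these spaces.

A *profile* for $\theta$ is a function $\Psi(\sigma)=\int e^{i\sigma s}\psi(s)\,ds$ with only real zeros, where $\psi\in L^2$ and the support of $\psi$ has convex hull $I_\theta$. It is *smooth* if $\psi\in\mathscr D_\theta$. By Lemma 2.2, the product of a smooth profile and a nonzero polynomial with only real zeros is a smooth profile. The function

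$$\Phi(\sigma)=\prod_{\nu\ge1}\frac{\sin(2^{-\nu}\sigma)}{2^{-\nu}\sigma}$$

is the transform of a $C^\infty$ probability density with support $[-1,1]$. If $I_\theta$ has length $2l$ and $n$ is large, then $U(\sigma)=e^{ic(\theta)\sigma}\Phi(l\sigma/n)^n$ is a smooth profile with

$$U(0)=1,\qquad e^{-ic(\theta)}U(1)>0. \tag{3.1}$$

LEMMA 3.1. *Let $\Psi$ be a profile for $\theta$, let $z\in\mathbb R^d$, and let $r\ge1$ be an integer. There is a $\sigma$-finite measure $F$ such that $Q_F(g)<\infty$ if and only if $\hat g(z+\sigma\theta)=\Psi(\sigma)p(\sigma)$ for a polynomial $p$ of degree less than $r$.*

PROOF. On the line $z+\sigma\theta$ take $dF=|\Psi(\sigma)|^{-2}(1+\sigma^2)^{-r}d\sigma$. Sufficiency is clear. If $Q_F(g)<\infty$, the quotient $p(\sigma)=\hat g(z+\sigma\theta)/\Psi(\sigma)$ has no real poles. It is therefore entire and of exponential type. Subtracting its Taylor polynomial of degree $r-1$ and dividing by $\sigma^r$ gives a square integrable function. So $p$ is the transform of a distribution of compact support. The convolution of this distribution with $\psi$ is supported in $I_\theta$, so the distribution is supported at the origin. Thus $p$ is a polynomial, and $Q_F(g)<\infty$ bounds its degree. ∎

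LEMMA 3.2. *There is a continuous linear map $E_\theta:\mathscr D_\theta\to\mathscr D$ with $\widehat{E_\theta\rho}(\sigma\theta)=\hat\rho(\sigma)$.*

PROOF. After a linear change of variables, $\theta=e$ and $t=(s,t')$. We need a function whose integral over $t'$ is $\rho(s)$. By a partition of unity it suffices to treat $\rho$ supported near a given point $s_0$ of $I_e$.

If $s_0$ is interior, $\Omega$ contains a small cylinder over a neighbourhood of $s_0$. Take $\rho(s)\chi(t')$, where $\chi$ is smooth with integral one and is supported in the cross-section.

Otherwise we may suppose that $s_0=0$ is the left endpoint and that $0\in\partial\Omega$. By the cone condition, $\Omega$ contains a set $\{0<s<\delta,\ |t'-sv|<\delta s\}$. Take $\rho(s)(\delta s)^{1-d}\chi((t'-sv)/\delta s)$, with $\chi$ now supported in the open unit ball. Since $\rho$ vanishes to infinite order at $0$, this function lies in $\mathscr D$. By Taylor's formula it depends continuously on $\rho$. ∎

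LEMMA 3.3. *Let finitely many pairs $(g,\zeta)\in C_c^\infty(\Omega)\times\mathbb R^d$ and a neighbourhood $\mathscr N$ of zero in $\mathscr D$ be given. There are a smooth profile $\Psi$ for $e$ and an integer $r$ such that each pair has a $v\in g+\mathscr N$ with $\hat v(\zeta+\tau e)=\Psi(\tau)p(\tau)$, where $p$ is a polynomial of degree less than $r$.*

PROOF. By translation take $I_e=[-l,l]$. Then $\hat g(\zeta+\tau e)=\hat\rho(\tau)$ for some $\rho\in C_c^\infty(-l,l)$. Let $l'=l-\delta$. Restrict the $N$th Fourier partial sum of $\rho$ on $[-l',l']$ to that interval, and convolve it with the density whose transform is $\Phi(\delta\tau)$. Call the result $\rho'$. If first $\delta$ is small and then $N$ is large, $\rho'$ is as close to $\rho$ in $\mathscr D_e$ as we please. Its transform is $\Psi p$ with $\deg p<r=2N+1$ and

$$\Psi(\tau)=\Phi(\delta\tau)\sin(l'\tau)\Big/\prod_{|\nu|\le N}(\tau-\pi\nu/l').$$

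By partial fractions, the factor multiplying $\Phi(\delta\tau)$ is the transform of a nonzero trigonometric polynomial restricted to $[-l',l']$. Hence $\Psi$ is a smooth profile. Take $v=g+e^{-i\zeta\cdot t}E_e(\rho'-\rho)$. ∎

Suppose $d\ge2$ and $e'\cdot\theta\ne0$. The affine functions

$$\sigma(\lambda)=\frac{e'\cdot(\lambda-\zeta)}{e'\cdot\theta},\qquad \tau(\lambda)=e\cdot\bigl(\lambda-\zeta-\sigma(\lambda)\theta\bigr) \tag{3.2}$$

take the values $\sigma$ and $\tau$ at $\lambda=\zeta+\tau e+\sigma\theta$.

LEMMA 3.4. *Let $d\ge2$, $\zeta\in\mathbb R^d$, $e'\cdot\theta\ne0$ and $r\ge1$, and let $U$ be a smooth profile for $\theta$ with $U(0)=1$. Every $v\in\mathscr D$ is the limit in $\mathscr D$, as $R\to\infty$, of functions $v^R$ such that $\hat v^R=\hat v$ on $\zeta+\mathbb Re$ and*

$$\hat v^R(\zeta+\tau e+\sigma\theta)=\hat v(\zeta+\tau e)\,U(\sigma),\qquad \tau=R+1,\dots,R+r,\quad\sigma\in\mathbb R. \tag{3.3}$$

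PROOF. As a function of $\sigma$, the difference $\hat v(\zeta+\tau e)U(\sigma)-\hat v(\zeta+\tau e+\sigma\theta)$ is the transform of an element of $\mathscr D_\theta$ with integral zero. Taking a primitive, we write the difference as $\sigma\hat\rho_\tau(\sigma)$ with $\rho_\tau\in\mathscr D_\theta$. Since $e$ and $\theta$ are independent, the difference is $O(\tau^{-n}(1+|\sigma|)^{-n})$ for every $n$. So each derivative of $\rho_\tau$ is uniformly $O(\tau^{-n})$ for every $n$.

Let $\Lambda_\nu$ be the Lagrange polynomials for the nodes $1,\dots,r$, and put

$$\hat v^R(\lambda)=\hat v(\lambda)+\sigma(\lambda)\sum_{\nu=1}^r\Lambda_\nu(\tau(\lambda)-R)\,\widehat{E_\theta\rho_{R+\nu}}\bigl(\lambda-\zeta-(R+\nu)e\bigr).$$

This has the required values. The translations and polynomial factors contribute only a fixed power of $R$ to each seminorm, so $v^R\to v$. ∎

We say that $\Omega$ has the *centre* $t_0$ if $\Omega$ and $2t_0-\Omega$ differ by a null set. In that case a form is *symmetric* if it is unchanged when $x(t)$ is replaced by $x(2t_0-t)$. A form is symmetric if and only if its conjugate is.

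THEOREM 3.1. *Let $d\ge2$, and let $\Omega$ be as in Section 1.*

(a) *If $\Omega$ has no centre, every closed form on $\mathscr L$ is attainable.*

(b) *If $\Omega$ has a centre, a closed form is attainable if and only if it is symmetric.*

In the next theorem $Q$ is extended to complex functions by $Q(g_1+ig_2)=Q(g_1)+Q(g_2)$.

THEOREM 3.2. *Let $d=1$ and $\Omega=(-1,1)$, and let $J$ be a closed form with conjugate $Q$.*

(a) *$J$ is attainable if and only if it is symmetric and $Q(g)=Q(h)$ for all complex $g,h\in L^2(\Omega)$ related by*

$$\hat h(\lambda)=\hat g(\lambda)\,\frac{\lambda-\bar w}{\lambda-w}\quad\text{for some nonreal }w. \tag{3.4}$$

(b) *If $J$ is attainable and $Q(g)=\iint\Sigma(s,t)g(s)g(t)\,ds\,dt$ for a covariance $\Sigma$ continuous on $[-1,1]^2$, then $\Sigma$ depends only on $s-t$.*

The proof of Theorem 3.1 rests on the following lemma. It supplies a stationary component of infinite variance in whose presence a single plane wave acts as a prescribed function $f_j$. At the same time, prescribed functionals have finite variance after a small perturbation.

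LEMMA 3.5. *Let $d\ge2$. Let $z_1,\dots,z_k$ and $\zeta_1,\dots,\zeta_N$ be points of $\mathbb R^d$ such that the $2k+2N$ numbers $\pm e'\cdot z_j$, $\pm e'\cdot\zeta_a$ are distinct. Partition $\{1,\dots,N\}$ into nonempty sets $\Gamma_1,\dots,\Gamma_k$, let the $b_a$ be real, and put*

$$f_j(t)=\sum_{a\in\Gamma_j}b_a\exp\{ic(z_j-\zeta_a)+i\zeta_a\cdot t\}. \tag{3.5}$$

*Let $G$ be a finite set of real functions in $C_c^\infty(\Omega)$ whose transforms vanish on the lines $z_j+\mathbb Re$, and let $\eta>0$. Then there are $\varepsilon>0$ and a $\sigma$-finite measure $F$ such that*

(a) *$\hat g(z_j)=\varepsilon\int_\Omega gf_j$ for all $j$ and all $g\in\mathscr L$ with $Q_F(g)<\infty$;*

(b) *each $g\in G$ is within distance $\eta$ of some $\tilde g\in\mathscr L$ with $Q_F(\tilde g)<\infty$.*

PROOF. *The measure.* The construction depends on a smooth profile $\Psi$ for $e$ and an integer $r$, on large numbers $R_a$, and on real numbers $\kappa_a$. These will be chosen in that order.

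For $a\in\Gamma_j$ put $\theta_a=z_j-\zeta_a$. Let $\sigma_a,\tau_a$ be the functions (3.2) for $\zeta_a,\theta_a$, and let $U_a$ be a smooth profile for $\theta_a$ satisfying (3.1). The *rails* of $a$ are the lines $\zeta_a+\tau e$ and $z_j+\tau e$. Its *rungs* are the lines

$$\sigma\mapsto\zeta_a+(R_a+\nu)e+\sigma\theta_a,\qquad\nu=1,\dots,r,$$

which meet the rails at $\sigma=0$ and $\sigma=1$. Define

$$\pi_a(\lambda)=\prod_{\nu=1}^r\Bigl(1-\frac{\tau_a(\lambda)}{R_a+\nu}\Bigr),\qquad \Pi(\lambda)=\prod_a\pi_a(\lambda)\pi_a(-\lambda),\qquad\Pi_a=\Pi/\pi_a.$$

Then $\pi_a$ vanishes on the rungs of $a$, and $\Pi$ and $\Pi_a$ tend to $1$ coefficientwise as $\min R_a\to\infty$.

Let $M_a$ be the polynomial in $e'\cdot\lambda$ of least degree which equals $1$ at $\zeta_a$ and vanishes at all the points $\pm z_{j'},\pm\zeta_{a'}$ other than $\zeta_a$ and $z_j$. It is constant on lines parallel to $e$, and $M_a(z_j)\ne0$. All these polynomials are products of real affine functions.

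We require that $\Pi\ne0$ at every $\zeta_a$ and $z_j$, which holds for large $R_a$. We also require that

$$\Psi(R_a+\nu)\ne0\quad(1\le\nu\le r),\qquad \Pi_a\ne0\text{ where the rungs of $a$ meet its rails.} \tag{3.6}$$

A factor of $\Pi_a$ vanishes at such a meeting point $\lambda$ only if $\tau_{a'}(\pm\lambda)=R_{a'}+\nu'$ with $a'\ne a$, or $\tau_a(-\lambda)=R_a+\nu'$. Each of these is a nontrivial affine equation in $(R_1,\dots,R_N)$. So (3.6) holds outside countably many hyperplanes.

Consider the following conditions on $g$, in which $p_a,q_a$ denote polynomials of degree less than $r$:

$$\hat g=\Psi(\tau)\,\Pi_a\,p_a(\tau)\quad\text{on each line }\zeta_a+\tau e; \tag{3.7}$$

$$\hat g=\text{const}\cdot U_a(\sigma)\,\Pi_aM_a\,(1-\sigma+\kappa_a\sigma)\quad\text{on each rung of each }a; \tag{3.8}$$

$$\hat g=\Psi(\tau)\sum_{a\in\Gamma_j}\Pi_a\,q_a(\tau)\quad\text{on each line }z_j+\tau e. \tag{3.9}$$

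The constant in (3.8) may depend on the rung. Conditions (3.7) and (3.8) are of the type treated in Lemma 3.1. So is (3.9). For on that line the $\pi_a$, $a\in\Gamma_j$, have degree $r$ and, by (3.6), no common zeros. By partial fractions, (3.9) says that $\hat g$ is the profile $\Psi\,\Pi/\prod_{a\in\Gamma_j}\pi_a$ times a polynomial of degree less than $r|\Gamma_j|$.

Let $F$ be the sum of the finitely many measures which Lemma 3.1 provides. Then $Q_F(g)<\infty$ if and only if (3.7)–(3.9) hold.

*Part* (a). Assume (3.7)–(3.9), and take the rung of $a\in\Gamma_j$ at $\tau=R_a+\nu$. At $\sigma=0$, (3.6) and (3.7) show that the constant in (3.8) is $\Psi(\tau)p_a(\tau)$. At $\sigma=1$, every $\Pi_{a'}$ with $a'\ne a$ vanishes, so (3.6), (3.8) and (3.9) give

$$q_a(\tau)=\kappa_aM_a(z_j)U_a(1)\,p_a(\tau).$$

This holds at $r$ values of $\tau$, and hence identically. Setting $\tau=0$ in (3.7) and (3.9), we obtain

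$$\hat g(z_j)=\sum_{a\in\Gamma_j}\kappa_aM_a(z_j)U_a(1)\frac{\Pi_a(z_j)}{\Pi_a(\zeta_a)}\,\hat g(\zeta_a). \tag{3.10}$$

By (3.1), the coefficient of $\kappa_a\hat g(\zeta_a)$ is $\gamma_ae^{ic(\theta_a)}$ with $\gamma_a$ real and nonzero. The choice $\kappa_a=\varepsilon b_a/\gamma_a$ gives (a), whatever the value of $\varepsilon$.

*Part* (b). Write $X^\dagger(\lambda)=\overline{X(-\lambda)}$ for real $\lambda$. This operation on transforms corresponds to complex conjugation of functions. For $g\in G$ define a real $g_0\in\mathscr D$ by

$$\hat g=\hat g_0+\sum_a(Y_a+Y_a^\dagger),\qquad Y_a=M_a(1-\sigma_a)\hat g. \tag{3.11}$$

On $\zeta_a+\mathbb Re$ we have $Y_a=\hat g$, and the other terms of the sum vanish. On $z_j+\mathbb Re$, both $\hat g$ and all terms of the sum vanish. Hence $\hat g_0=0$ on all rails.

By Lemma 3.3 choose $\Psi$ and $r$, common to all $g\in G$ and all $a$, and functions $v_a$ close to $g$ in $\mathscr D$ with $\hat v_a(\zeta_a+\tau e)=\Psi(\tau)p_a(\tau)$. Define $w_a\in\mathscr D$ by $\hat w_a(\lambda)=U_a(1)\hat v_a(\lambda-\theta_a)$.

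Apply Lemma 3.4 twice, with direction $\theta_a$ and $R=R_a$. First apply it to $v_a$, with base point $\zeta_a$ and profile $U_a$. Then apply it to $w_a$, with base point $z_j$ and profile $U_a(1+\sigma)/U_a(1)$. On the rung of $a$ at $\tau=R_a+\nu$, both $\hat v_a^R$ and $\hat w_a^R$ equal $\Psi(\tau)p_a(\tau)U_a(\sigma)$. Define $\tilde g$ by

$$\hat{\tilde g}=\Pi\hat g_0+\sum_a(X_a+X_a^\dagger),\qquad X_a=\Pi_aM_a\bigl[(1-\sigma_a)\hat v_a^R+\kappa_a\sigma_a\hat w_a^R\bigr]. \tag{3.12}$$

Since $\Pi$ is real and even, $\tilde g$ is a real element of $\mathscr D$. We check the three conditions.

- On $\zeta_a+\mathbb Re$, the vanishing of $\hat g_0$ and of the factors $M_{a'}(\pm\lambda)$ leaves only $X_a=\Pi_a\Psi p_a$. This is (3.7).
- On a rung of $a$, every term except $X_a$ contains the factor $\pi_a$. What remains is (3.8).
- On $z_j+\mathbb Re$ only the $X_a$ with $a\in\Gamma_j$ remain, and they equal $\Pi_a\Psi\,\kappa_aM_a(z_j)U_a(1)p_a$. This is (3.9).

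Thus $Q_F(\tilde g)<\infty$.

Finally compare (3.12) with (3.11). Choose the $v_a$ so close to $g$ that replacing $\hat g$ by $\hat v_a$ in each $Y_a$ changes the function by less than $\eta/3$. This fixes $\Psi$ and $r$, and hence the degrees of $\Pi$ and $\Pi_a$. Next choose the $R_a$, subject to the requirements above, so large that inserting $\Pi$, $\Pi_a$ and $v_a^R$ causes a further change of less than $\eta/3$. Lastly choose $\varepsilon$ so small that the terms containing the $\kappa_a$ contribute less than $\eta/3$. ∎

LEMMA 3.6. *If $c$ is not linear, then for each $z$ the real linear combinations of the functions $\exp\{ic(z-\zeta)+i\zeta\cdot t\}$, $\zeta\in\mathbb R^d$, are dense in complex $L^2(\Omega)$.*

PROOF. Suppose they are not dense. Then some complex $h\ne0$ satisfies $\operatorname{Re}[e^{ic(z-\zeta)}\hat h(\zeta)]=0$ for all $\zeta$. With $\varphi(\mu)=\hat h(z+\mu)$, this reads $\varphi=-e^{2ic}\varphi^*$ on $\mathbb R^d$.

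For almost every $\mu_0\in\mathbb R^d$ we have $\varphi(\mu_0/n)\ne0$ for all $n\ge1$. Fix such a $\mu_0$ and any $\mu_1\in\mathbb R^d$. The meromorphic function

$$W_n(s)=-(\varphi/\varphi^*)\bigl((\mu_0+s\mu_1)/n\bigr)$$

equals $\exp\{2ic(\mu_0+s\mu_1)/n\}$ for real $s$ outside a discrete set. So $W_1=W_n^{\,n}$ for all $n$, and therefore $W_1$ has no zeros or poles. By Lemma 2.2 it has exponential type, so it is the exponential of an affine function. Hence $c(\mu_0+s\mu_1)$ is affine in $s$. By continuity this holds for every $\mu_0$, and $c$ is linear. ∎

PROOF OF THEOREM 3.1. If $c$ is linear, translate $\Omega$ so that $c=0$; this does not alter $|\hat g|$. A domain with a centre is of this kind, and its centre is then the origin. Reflecting a real $g$ replaces $\hat g$ by its conjugate. So each $T_I(Q_F)$ commutes with the reflection, and the same is true of strong limits. This proves necessity in (b), and it does so also for $d=1$.

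If $c$ is not linear, let $\mathscr R$ be all of complex $L^2(\Omega)$. If $c=0$, let $\mathscr R$ be the closed real span of the functions $e^{i\zeta\cdot t}$. We claim that

$$Q(g)=\sum_{j=1}^k\Bigl|\int_\Omega gf_j\Bigr|^2\quad\text{lies in }\mathscr S\text{ whenever }f_1,\dots,f_k\in\mathscr R. \tag{3.13}$$

Let $g_1,g_2,\dots$ be real functions in $C_c^\infty(\Omega)$ which are dense in $\mathscr L$, and fix $n$. Put $z_j=jZe'$, and let $G$ consist of the real functions with transforms

$$\hat g_\nu(\lambda)\prod_{j=1}^k\bigl[1-(e'\cdot\lambda)^2/(jZ)^2\bigr],\qquad\nu\le n.$$

For large $Z$ these are within $1/n$ of the $g_\nu$. By Lemma 3.6, or by the definition of $\mathscr R$, each $f_j$ is within $1/n$ of a function $f_{jn}$ of the form (3.5). Since $c$ is continuous, we may move the $\zeta_a$ slightly to meet the hypothesis of Lemma 3.5. Apply that lemma with $\eta=1/n$, and put

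$$Q_n(g)=\varepsilon^{-2}\sum_j|\hat g(z_j)|^2+\delta Q_F(g),$$

where $\delta>0$ is so small that $\delta Q_F(\tilde g)<1/n$ for the $n$ functions $\tilde g$ obtained. By (2.4), $Q_n\in\mathscr S$.

Part (a) of the lemma gives $Q_n(g)\ge\sum_j|\int gf_{jn}|^2$ for all $g$, and (M1) follows. At each $\tilde g$ the two sides differ by less than $1/n$, so (M2) holds at each $g_\nu$. Since $Q$ is continuous, a diagonal argument gives (M2) everywhere. This proves (3.13).

If $c$ is not linear, (3.13) shows that $\mathscr S$ contains every form $\sum_{j\le k}\langle g,f_j\rangle^2$ with $f_j\in\mathscr L$. If $c=0$, then $\mathscr R$ contains $\cos\zeta\cdot t$ and $i\sin\zeta\cdot t$. We then obtain those forms in which each $f_j$ is the restriction to $\Omega$ of an even or an odd function. When $\Omega$ has a centre, these are all the bounded symmetric forms of finite rank.

Suppose that $c=0$ but $\Omega$ has no centre. Then $\Omega\setminus(-\Omega)$ has positive measure. Choose a real orthonormal family $\{h_{jn}\}$ vanishing outside that set. Each $h_{jn}$ is the restriction to $\Omega$ both of an even and of an odd function. Given $f_j\in\mathscr L$, extend it by zero and split it into even and odd parts $f_j^++f_j^-$. The forms

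$$Q_n(g)=2\sum_j\bigl[\langle g,f_j^++nh_{jn}\rangle^2+\langle g,f_j^--nh_{jn}\rangle^2\bigr]$$

lie in $\mathscr S$ and dominate $\sum_j\langle g,f_j\rangle^2$. Equality holds when $g$ is orthogonal to the $k$ vectors $h_{jn}+(f_j^+-f_j^-)/2n$. These vectors are asymptotically orthonormal and tend weakly to zero, so the projection of any $g$ on their orthogonal complement tends to $g$. Thus (M1) and (M2) hold, and again $\sum_j\langle g,f_j\rangle^2\in\mathscr S$.

Finally, a closed form $Q$ is the increasing limit of the bounded forms $\min_h[Q(h)+n\|g-h\|^2]$. A bounded positive operator is the strong limit of its compressions to increasing finite-dimensional subspaces with dense union. Both steps preserve symmetry if the subspaces are spanned by even and odd functions. Since $\mathscr S$ is closed, the theorem follows. ∎

PROOF OF THEOREM 3.2. Let $Q_n\to Q$, where the $Q_n$ come from finite symmetric measures. Formula (2.1) for $Q_n$, and conditions (M1) and (M2), then hold for complex functions as well. We have already seen that $Q$ is symmetric.

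Let $g\ne0$ and $h$ satisfy (3.4), so that $\hat g(w)=0$, and take $g_n\to g$ as in (M2). By Hurwitz's theorem, $\hat g_n$ has zeros $w_n\to w$. Define $h_n$ from $g_n$ and $w_n$ by (3.4). Then $h_n\in L^2(\Omega)$ by Lemma 2.2, $h_n\to h$, and $Q_n(h_n)=Q_n(g_n)$. So (M1) gives $Q(h)\le Q(g)$. Interchanging $g$ and $h$ gives equality.

Conversely, suppose $Q$ has the two properties. If $Q$ is finite only at $0$, it is the increasing limit of the forms $n\|g\|^2$, which lie in $\mathscr S$ by (2.4). Otherwise it suffices to treat $Q'=Q+\gamma\|\cdot\|^2$ with $\gamma>0$, since $Q'\to Q$ as $\gamma\to0$.

The transforms of the complex $g$ with $Q(g)<\infty$, given the squared norm $Q'$, form a space $\mathscr H$ as in Lemma 2.3. Hence $Q'=Q_F$ wherever $Q'$ is finite, with $dF=d\lambda/(A_1^2+A_2^2)$. The real span of $A_1,A_2$ is also the real span of the functions $(\lambda-w)k(w,\lambda)$, $w$ real. Symmetry gives $k(-w,-\lambda)=k(w,\lambda)$. So this span is invariant under $\lambda\mapsto-\lambda$, and it contains a nonzero $C$ which is even or odd.

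Let $\mathscr H_N$ be spanned by those of $C$ and $C/(\lambda-t)$, $-N\le t\le N$, which lie in $\mathscr H$. The values of $t$ that occur form a finite symmetric set. For large $N$, therefore,

$$\mathscr H_N=\{\Psi_0p:\deg p<r\},\qquad \Psi_0=C\Big/\prod_t(\lambda-t),\qquad r=\dim\mathscr H_N\ge1.$$

The function $\Psi_0$ is even or odd and has only real zeros. It is the transform of a function whose support has convex hull $[-l,l]$ for some $l\le1$. With $S_n(\lambda)=\Phi((1-l)\lambda/n)^n$, the product $S_n\Psi_0$ is a profile.

Add to $F$ a small multiple of the measure of Lemma 3.1 for this profile, and let the multiple tend to zero. It follows that $\mathscr S$ contains the form which equals $Q_F$ when $\hat g\in S_n\mathscr H_N$ and is infinite otherwise. On $\mathbb R$ we have $|S_n|\le1$ and $S_n\to1$. Since $\mathscr H_N$ is finite-dimensional, these forms converge as $n\to\infty$ to the form which equals $Q'$ when $\hat g\in\mathscr H_N$ and is infinite otherwise.

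The latter forms dominate $Q'$, which gives (M1) as $N\to\infty$. The spaces $\mathscr H_N$ are invariant under $\dagger$ and have dense union in $\mathscr H$, which gives (M2). So $Q'\in\mathscr S$, and (a) is proved.

For (b), let $u\in C_c^\infty(-1,1)$ be real. Then $g=u'+u$ and $h=u'-u$ satisfy (3.4) with $w=-i$, so $\iint\Sigma(s,t)u'(s)u(t)\,ds\,dt=0$. By polarization, $(\partial_s+\partial_t)\Sigma=0$ in the sense of distributions. ∎

**4. Interpretation of the theorems.** Let $d\ge2$, let $\Omega$ have no centre, and take any centred Gaussian prior on $\mathscr L$. Theorem 3.1 supplies stationary priors whose operators $T_n$ converge strongly to its operator $T$, for every $B$. The adjoints $T_n^*=B^{-1}T_nB$ converge too. Suppose the data are a fixed element of $\mathscr L$ plus noise of covariance $B$. Then for any finite set of functionals $\langle x,g\rangle$, the posterior means converge in mean square and the posterior covariances converge. In this sense the assumption of stationarity, with no bound on the spectrum, excludes none of the conclusions available from centred Gaussian priors.

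The result can also be expressed by splines with finitely many knots, as in [7]. Let the empirical distributions of designs $t_1,\dots,t_n\in\Omega$ tend to the uniform distribution on $\Omega$, let $y$ be continuous on $\bar\Omega$, and let $\beta>0$. For regular $L$, the minimizers of

$$\frac{\beta|\Omega|}{n}\sum_{j=1}^n[x(t_j)-y(t_j)]^2+\int_{\mathbb R^d}(Lx)^2\,dt \tag{4.1}$$

are bounded in $H^m(\mathbb R^d)$, and restriction from that space to $C(\bar\Omega)$ is compact. Every weak limit point therefore solves (ii) with $B=\beta^{-1}I$. Hence for attainable $J$ the corresponding solution of (i) is an iterated limit of constant-coefficient $L$-splines.

There is no conflict with the invariance argument of [7]. Each approximating prior is shift invariant, but it is tuned to $\Omega$. Lemma 3.1 uses the exact width of $\Omega$ in each direction employed, and (3.10) need not hold for functions whose support extends even slightly further.

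Imitating a nonstationary prior has a price. Suppose that the forms of stationary covariance operators $K_n$ converge to that of a bounded operator $\Sigma$, and that each $K_n$ has at most $N$ eigenvalues above a fixed constant. Then for each directional derivative $\partial$, the bilinear form

$$\langle\Sigma u,\partial v\rangle+\langle\Sigma\,\partial u,v\rangle,\qquad u,v\in C_c^\infty(\Omega), \tag{4.2}$$

has rank at most $4N$.

To see this, let $V$ be a finite-dimensional space of test functions. Let $V_n$ consist of the $u\in V$ for which $u$ and $\partial u$ are orthogonal to the exceptional eigenvectors of $K_n$. A subsequence of the $V_n$ converges to a subspace $V_\infty$ of codimension at most $2N$. If $u_n\in V_n$ and $u_n\to u$, then $K_nu_n$ is bounded. It tends weakly to $\Sigma u$, because $(I+K_n)^{-1}\to(I+\Sigma)^{-1}$ strongly. The same holds for $\partial u_n$. The analogue of (4.2) for $K_n$ is zero, so (4.2) vanishes on $V_\infty\times V_\infty$, and the bound follows.

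If $T_n\to T$ in operator norm, the $K_n$ are bounded. Then we may take $N=0$, and $\Sigma$ is locally shift invariant. So strong convergence cannot be replaced by norm convergence in Theorem 3.1. When (4.2) has infinite rank, as for the Brownian sheet, the number of directions left almost unsmoothed must tend to infinity. These directions escape every fixed functional, but under white noise they make the integrated variance of the estimate diverge. The theorem thus describes what stationary priors can express, and is not a recommendation to compute with them.

On the line, the limiting argument of [7] has a definite range. Let $L$ have real constant coefficients and order $m\ge1$, and let $J(x)=\int_{-1}^1(Lx)^2dt$ on $H^m(-1,1)$, with no boundary conditions. The conjugate form is $(2\pi)^{-1}\int|\hat g/P|^2d\lambda$ when $\hat g/P$ is entire, and is infinite otherwise. If all zeros of $P$ are real, as for $L=D^m$, this is one of the forms (2.4). If $P$ has a nonreal zero $w$, choose $g$ with $\hat g/P$ entire and nonzero at $w$. Then (3.4) turns a finite value of $Q$ into an infinite one. Hence this $J$ is attainable exactly when all zeros of $P$ are real.
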